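# A Trichotomy of Sensors for Identification in the Limit from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sensor models through which function distinguishable languages, including the $k$-reversible languages, and their bounded unions can be learned from positive data. If the goal is to match the observations of the target, every sensor falls into one of three cases: polynomial time and data suffice, learning is possible but needs superpolynomial data, or one of these classes is unlearnable. Deciding the case is PSPACE-complete. For the stricter criterion of Fu, Heinz, Jardine and Tanner, we correct their main theorem and give a necessary and sufficient condition, under which learning is always polynomial.

**Keywords:** inference of regular languages, partial observation, state merging, characteristic samples

## 1. Motivation

In sensor-identification (Fu et al., 2014), a learner sees each string of the target language through a sensor that confuses some letters. The configuration of the sensor may change from one position to the next. The paradigm models a robot that must learn the rules of an environment it perceives only in part. Theorem 8 of Fu et al. asserts that every class identified by a state-merging algorithm can be identified, up to observation-equivalence, through every sensor.

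That assertion needs further hypotheses, for two reasons. First, merges may depend on letters that the sensor hides. The languages $\{0^i10^i \mid i\le N\}$ and $(00)^*1$ are zero-reversible, so they are identified by state merging (Angluin, 1982). A sensor that confuses $0$ with $1$ reports only lengths. It turns these languages into an infinite ascending chain together with its union, which no learner identifies (Gold, 1967). Second, the data need not determine the target up to observation-equivalence. Suppose that letters are pairs of bits and the sensor may read either bit. The sets of one-letter words $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$ then give the same data, although observation-equivalence for this sensor is equality.

The closest earlier results are sufficient conditions. Kanazawa (1998) shows that finite elasticity is preserved by finite-valued relations. This applies to every sensor, but not to the reversible languages, which have infinite elasticity. Kobayashi and Yokomori (1997) give conditions under which homomorphic images of a class remain identifiable, and apply them to zero-reversible languages. A reconfigurable sensor, however, gives each string many overlapping images.

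Here we give exact conditions for the function distinguishable classes of Fernau (2003) and their bounded unions. These cover every class learned by merging along a fixed right congruence of finite index, as well as the reversible classes. The decisive quantity is the number of strings for which a given observation cannot be sharpened. Learning is possible exactly when this number is bounded, which can happen even if observations are compatible with exponentially many strings.

## 2. Main results

A *sensor model* (Fu et al., 2014) consists of finite alphabets $\Theta$ and $\Sigma$, an equivalence relation $\sim_\theta$ on $\Sigma$ for each $\theta\in\Theta$, and a regular language $L_\Theta\subseteq\Theta^*$ of permitted schedules. We assume that $L_\Theta$ is nonempty and given by a DFA. The classes $[\sigma]_\theta$ are called *cells*, and $\hat\Sigma$ is the set of cells.

We identify a word $C_1\cdots C_n\in\hat\Sigma^*$ with the product set $C_1\cdots C_n\subseteq\Sigma^n$. Inclusion between such sets holds cell by cell. We write $|B|$ for length and $\#B$ for cardinality. For $u\in\Theta^n$ and $v\in\Sigma^n$, let $[v]_u=[v_1]_{u_1}\cdots[v_n]_{u_n}$. The data available about $L\subseteq\Sigma^*$ are
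$$L_{\mathsf{sensor}}=\{(u,[v]_u)\mid v\in L,\ u\in L_\Theta,\ |u|=|v|\}.$$

A tuple of words of equal length is read as one word over a product alphabet. Relations that are regular in this sense are effectively closed under Boolean operations and quantification. "Least" refers to the length-lexicographic order. An automaton is *trim* if every state lies on an accepting path.

**Definition 1 (Boxes and cores)**

- A *box* is a set $[v]_u$ with $u\in L_\Theta$. The set of boxes that meet $L$ is $O(L)$.
- The *core* of a box $B$, written $\mathrm{core}(B)$, is the set of words of $B$ that lie in no box strictly contained in $B$. A box is *sharp* if its core is nonempty.
- The two parameters of the sensor are
$$b=\sup\{\#B\mid B\text{ is sharp}\},\qquad c=\sup\{\#\mathrm{core}(B)\mid B\text{ is a box}\}.$$
- The sensor is *resolving* if distinct boxes have disjoint cores.

Clearly $1\le c\le b$. Every word of a box $B$ lies in the core of some box contained in $B$. Moreover, $L_{\mathsf{sensor}}$ is obtained by pairing each box of $O(L)$ with every permitted schedule that produces it, and these schedules do not depend on $L$. We may therefore reason about $O(L)$ in place of $L_{\mathsf{sensor}}$.

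**Definition 2 (Identification)**

- $L$ and $L'$ are *observation-equivalent* if, for each word $v$ of either language, the other language has a word that lies in $[v]_u$ for all $u\in L_\Theta$ of length $|v|$. They are *data-equivalent* if $O(L)=O(L')$.
- An algorithm *sensor-identifies* a class $\mathcal L$ if, on every presentation of $L_{\mathsf{sensor}}$ with $L\in\mathcal L$, it converges to one grammar whose language is observation-equivalent to $L$. It does so *weakly* if we only require data-equivalence. Targets with $O(L)=\emptyset$ have no presentation and are disregarded.
- A *characteristic sample* for $L$ is a finite subset of $L_{\mathsf{sensor}}$ such that the learner is correct on every input from $L_{\mathsf{sensor}}$ that includes it. The learner uses *polynomial time and data* if it runs in time polynomial in its input, and each target has a characteristic sample of total length polynomial in the size of its minimal DFA (compare de la Higuera, 1997). The sensor and the class are held fixed.

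Observation-equivalence and sensor-identification are the notions of Fu et al. They imply data-equivalence and weak identification, respectively.

**Definition 3 (Target classes)** Let $f$ send each word to the state it reaches in some complete DFA. A language $K$ is *$f$-distinguishable* (Fernau, 2003) if
$$f(x)=f(x')\ \text{ and }\ xy,\ x'y,\ xy'\in K\quad\Longrightarrow\quad x'y'\in K .$$
The class of unions of at most $m$ regular $f$-distinguishable languages is $\mathcal D(f,m)$.

The class $\mathcal D(f,1)$ is identified by state merging (Fernau, 2003). It contains every language whose Myhill–Nerode relation is refined by the kernel of $f$. If $f_k(x)$ is the suffix of $x$ of length $\min(k,|x|)$, then $\mathcal D(f_k,1)$ is the class of $k$-reversible languages. A partial DFA accepts a zero-reversible language if it has one final state and no two equally labelled transitions enter the same state (Angluin, 1982).

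Let $M(L)$ be the set of inclusion-minimal boxes of $O(L)$. For a set $X$ of boxes, let ${\uparrow}X$ be the set of boxes that contain a member of $X$. Thus $O(L)={\uparrow}M(L)$.

**Lemma 4** *The relation $R=\{(B,v)\mid B\text{ is a box and }v\in\mathrm{core}(B)\}$ has a DFA whose states are pairs of sets of states of the DFA for $L_\Theta$. A box $B$ belongs to $M(L)$ if and only if $\emptyset\ne B\cap L\subseteq\mathrm{core}(B)$. In particular, $M(L)$ consists of sharp boxes, and it is regular when $L$ is.*

**Proof.** After reading $(B,v)$, store the set of states reached by the words $u\in\Theta^*$ with $[v]_u=B$, and the set reached by those with $[v]_u\subsetneq B$. This pair can be updated letter by letter. Accept when the first set contains a final state and the second does not. For the second claim, $L$ misses every box strictly inside $B$ exactly when $B\cap L\subseteq\mathrm{core}(B)$. □

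**Lemma 5**

*(a) For a resolving sensor, $b=c$, and $O(L)=O(L')\neq\emptyset$ implies that $L$ and $L'$ are observation-equivalent.*

*(b) For any other sensor, there are $n$ and two subsets of $\Sigma^n$ such that no learner sensor-identifies both.*

**Proof.** For a word $v$ lying in some box, let $I(v)$ be the intersection of the boxes containing $v$. These boxes are the sets $[v]_u$ with $u\in L_\Theta$. So every word of $I(v)$ lies in exactly the same boxes as $v$.

(a) There is only one minimal box containing $v$, so that box is $I(v)$. Hence every sharp box equals its core, and $b=c$. If $v\in L$ lies in a box, then $I(v)\in O(L')$, which gives the required word of $L'$. If $v$ lies in no box, any word of $L'$ will do. The other direction is symmetric.

(b) Let $v\in\Sigma^n$ lie in the cores of two distinct boxes. Then $I(v)$ is not a box, so every box that meets $I(v)$ contains it strictly. Therefore $\Sigma^n$ and $\Sigma^n\setminus I(v)$ have the same nonempty data. A language observation-equivalent to the first must meet $I(v)$, and one observation-equivalent to the second must not. □

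The learner will need a way to reject overgeneral conjectures, and test sets provide one. The next proof combines the optimal-path technique for test sets (Karhumäki et al., 1995; Mayer and Hamza, 2016) with a multilinear dimension count of the kind used for coset covers by Sambale (2026, Lemma 4).

**Lemma 6** *Fix an alphabet $\Delta$, a function $g$ on $\Delta^*$ as in Definition 3, and $\mu\ge1$. From a DFA $A$ one can compute in polynomial time a set $\mathsf{test}(A)\subseteq L(A)$ such that every $U\in\mathcal D(g,\mu)$ containing $\mathsf{test}(A)$ contains $L(A)$.*

**Proof.** By taking a product, assume that the state of $A$ determines the value of $g$. Let $n$ be the number of states. Call a path *optimal* if its label is least among the paths with the same endpoints. Optimal paths have length less than $n$ and are found by breadth-first search.

Let $\mathsf{test}(A)$ consist of the labels of the accepting paths made of at most $2^\mu$ optimal paths joined by single transitions. Such a path is determined by the joining transitions and its last state. There are thus at most $n(n\cdot\#\Delta+1)^{2^\mu}$ test words, each shorter than $2^\mu n$.

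Write $U=K_1\cup\dots\cup K_\mu$ with each $K_h$ being $g$-distinguishable. Suppose that $L(A)\not\subseteq U$, and let $w$ be the least word of $L(A)\setminus U$. We show that $w\in\mathsf{test}(A)$.

Repeatedly remove the shortest non-optimal prefix from the path of $w$, until what remains is optimal. This gives $w=\alpha_1\cdots\alpha_r\gamma$, where $\gamma$ is optimal and each $\alpha_i$ is an optimal path followed by one transition. It suffices to prove $r+1\le2^\mu$.

Let $\beta_i$ be the optimal path with the same endpoints as $\alpha_i$. For $0\le i\le j\le r$, put
$$w_{ij}=\alpha_1\cdots\alpha_i\,\beta_{i+1}\cdots\beta_j\,\alpha_{j+1}\cdots\alpha_r\gamma .$$
Then $w_{ii}=w$. For $i<j$, the word $w_{ij}$ is accepted and precedes $w$, so it belongs to $U$.

For each $h$, form a bipartite graph on rows $0,\dots,r$ and columns $0,\dots,r$. It has an edge $(i,j)$ when $i\le j$ and $w_{ij}\in K_h$. This graph has the following property.

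(∗) If $\max(i,i')\le\min(j,j')$ and three of the pairs in $\{i,i'\}\times\{j,j'\}$ are edges, then so is the fourth.

To see this, cut the four words after factor number $\max(i,i')$. The left part depends only on the row and the right part only on the column. The two left parts reach the same state of $A$, so Definition 3 applies.

We claim that row $i$ and column $i$ always lie in different components. Otherwise take a shortest path $i_0,j_0,i_1,j_1,\dots,i_\ell,j_\ell$ with $i_0=j_\ell=i$. Since $w\notin K_h$, we have $\ell\ge1$.

- If $i_0\le j_1$, then (∗), applied to rows $i_0,i_1$ and columns $j_0,j_1$, gives the edge $(i_0,j_1)$.
- If $j_1<i_0$, then $\ell\ge2$ and $i_2\le j_1<i_0\le j_0$. Now (∗), applied to rows $i_1,i_2$ and columns $j_0,j_1$, gives the edge $(i_2,j_0)$.

Either edge shortens the path, which proves the claim.

Give the components distinct real labels, and let $p_h(i)$ and $q_h(j)$ be the labels of row $i$ and column $j$. Consider the square matrix of order $r+1$ with entries
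$$\prod_{h=1}^{\mu}\bigl(p_h(i)-q_h(j)\bigr).$$
It vanishes above the diagonal, because $w_{ij}\in U$ for $i<j$. By the claim, its diagonal has no zero, so its rank is $r+1$. Expanding the product writes it as a sum of $2^\mu$ matrices of rank at most one. Hence $r+1\le2^\mu$. □

**Lemma 7** *Suppose $c<\infty$, and fix $f$ and $m$. From a DFA $H$ that accepts only sharp boxes, one can compute in polynomial time a set $\mathsf{test}^*(H)\subseteq L(H)$ such that, for all $L\in\mathcal D(f,m)$,*
$$\mathsf{test}^*(H)\subseteq M(L)\quad\Longrightarrow\quad L(H)\subseteq O(L).$$

**Proof.** Let $\Delta=\hat\Sigma\times\Sigma^c$. Let $A$ accept the tuples $(B,v_1,\dots,v_c)$ with $B\in L(H)$ and $\mathrm{core}(B)=\{v_1,\dots,v_c\}$, repetitions being allowed. By Lemma 4, we can take $A$ to be the product of $H$ with a fixed DFA. Every box of $L(H)$ occurs in an accepted tuple.

Apply Lemma 6 with $g(B,v_1,\dots,v_c)=(f(v_1),\dots,f(v_c))$ and $\mu=mc$. Let $\mathsf{test}^*(H)$ be the set of first components of $\mathsf{test}(A)$.

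Let $U\subseteq\Delta^*$ consist of all tuples in which some $v_i$ belongs to $L$. If $K$ is $f$-distinguishable, the condition $v_i\in K$ defines a $g$-distinguishable language. So $U\in\mathcal D(g,mc)$. If $\mathsf{test}^*(H)\subseteq M(L)$, then $L$ meets the core of every test box by Lemma 4, which means $\mathsf{test}(A)\subseteq U$. Hence $L(A)\subseteq U$, and $L$ meets every box of $L(H)$. □

We use the algorithm $\mathrm L^*$ of Angluin (1987). It is deterministic and learns any regular language $T$ from membership and equivalence queries. If the minimal DFA of $T$ has $N$ states, it proposes at most $N$ DFAs, each with at most $N$ states. Its running time is polynomial in $N$ and the length of the longest counterexample received. Answering queries from a sample is a known device (Goldman and Mathias, 1996; de la Higuera, 1997). Here the sample is positive, and Lemma 7 supplies the negative counterexamples.

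**Lemma 8** *If $c<\infty$, then every $\mathcal D(f,m)$ is weakly sensor-identifiable.*

**Proof.** *The algorithm.* Let $S$ be the set of boxes seen so far. Let $T_S$ be the set of sharp boxes in $S$ that strictly contain no member of $S$. The learner $\mathfrak B$ runs $\mathrm L^*$ over $\hat\Sigma$ and answers membership queries according to $T_S$. It handles a proposed DFA $H$ by the first rule that applies.

1. If $H$ accepts a word that is not a sharp box, return the least such word.
2. If $\mathsf{test}^*(H)\not\subseteq T_S$, return the least word of the difference.
3. If $T_S\not\subseteq{\uparrow}L(H)$, return the first box of the difference. Here boxes are ordered by length, then by cardinality, then lexicographically.
4. Otherwise stop, and output an automaton for the regular language
$$G_H=\{v\mid \text{every box whose core contains } v\text{ belongs to }{\uparrow}L(H)\}.$$

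Each returned word lies in the symmetric difference of $L(H)$ and $T_S$. So the run terminates whenever $T_S$ is regular, and in particular whenever $S$ is finite.

*The ideal run.* Let $L\in\mathcal D(f,m)$ and consider the run with $S=O(L)$. Here $T_S=M(L)$ is regular, so the run stops at some $H$. Rule 2 does not apply to $H$, so Lemma 7 gives $L(H)\subseteq O(L)$. Rule 3 does not apply either, so $M(L)\subseteq{\uparrow}L(H)$. Together these give ${\uparrow}L(H)=O(L)$.

It follows that $L\subseteq G_H$. Conversely, suppose that a box $B$ contains a word $v\in G_H$. Then $v$ lies in the core of some box $B'\subseteq B$. We have $B'\in O(L)$, and so $B\in O(L)$. Thus $O(G_H)=O(L)$.

*Finite samples.* Let $S_0$ contain the boxes returned by rule 3 in the ideal run. In addition, whenever that run examines a box $B\in O(L)$ in a membership query or in rule 2, put into $S_0$ one box of $M(L)$ contained in $B$. The set $S_0$ is finite.

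Let $S_0\subseteq S\subseteq O(L)$. We show, query by query, that the run on $S$ is the ideal run. Rule 1 does not depend on $S$. For a word $B$ examined in a membership query or in rule 2, there are three cases.

- If $B\notin O(L)$, then $B\notin T_S$.
- If $B\in M(L)$, then $B\in S$, and so $B\in T_S$.
- If $B\in O(L)\setminus M(L)$, then $S$ has a box strictly inside $B$, and so $B\notin T_S$.

In each case the two runs agree.

Now consider rule 3. If $O(L)\setminus{\uparrow}L(H)$ is empty, both runs stop. Otherwise let $B$ be its first box. Any box of $O(L)$ strictly inside $B$ would be an earlier member of this set, so $B\in M(L)$. The ideal run therefore returns $B$. Hence $B\in T_S\subseteq O(L)$, and the run on $S$ returns $B$ as well.

So the output is constant and correct once all boxes of $S_0$ have appeared. Attaching a schedule to each of them gives a characteristic sample. □

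**Lemma 9** *If $b<\infty$, then $\mathfrak B$ uses polynomial time and data, with $G_H$ represented by an NFA for its complement. If the sensor is also resolving, $G_H$ can be represented by a DFA within the same bounds.*

**Proof.** We start with a general fact. Let $\rho$ be a fixed regular relation in which each $x$ is related to at most $s$ words $y$. Given a DFA $A$, one can build in polynomial time a DFA for
$$\{x\mid (x,y)\in\rho\text{ for some }y\in L(A)\}.$$
To do so, take the product of $A$ with a trim DFA for $\rho$, erase the second track, and construct the reachable subsets. Fix a prefix $x'$ and a state of the DFA for $\rho$. At most $s$ pairs $(x',y')$ reach that state, since they all share an accepting continuation. The reachable subsets therefore have bounded size, and there are polynomially many of them.

Apply this fact to the following three relations, with $B$ ranging over sharp boxes:
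$$v\in B,\qquad v\in B\setminus\mathrm{core}(B),\qquad B'\subseteq B.$$
The bounds are $s=b$, $b$ and $2^b$. By Lemma 4, the first two show that $M(L)$ has a DFA of size polynomial in that of $L$. The third gives, in time polynomial in the size of $H$, a DFA for the set $X_H$ of sharp boxes in ${\uparrow}L(H)$.

In the ideal run, all proposed DFAs thus have polynomial size. Rules 1 and 2 return words of polynomial length. So does rule 3, which returns a shortest word of $M(L)\setminus X_H$. The queries and test sets of the ideal run therefore have polynomial total length, and so does $S_0$.

For any finite $S$, the language $T_S$ has a DFA of size linear in the total length of $S$. Each rule takes polynomial time, so the whole simulation does. Finally,
$$\Sigma^*\setminus G_H=\{v\mid (B,v)\in R\text{ for some }B\notin X_H\},$$
which gives the required NFA. For a resolving sensor, each $v$ is related to at most one $B$, and the general fact gives a DFA. □

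We turn to the lower bounds. Given $P,Q,W\in\hat\Sigma^*$ with $d=|Q|\ge1$, write $B_n=PQ^nW$.

**Lemma 10**

*(a) If $b=\infty$, there are such $P,Q,W$ and words $x\in P$, $w\in W$ and $y,z\in Q$, with $y\ne z$, such that $(B_n,xy^nw)\in R$ for all $n\ge0$.*

*(b) If $c=\infty$, there are such $P,Q,W$ and words $x\in P$, $w\in W$ and $y,z,\bar y\in Q$, with $z\notin\{y,\bar y\}$, such that $(B_{i+j+1},xy^iz\bar y^jw)\in R$ for all $i,j\ge0$.*

**Proof.** Take a trim DFA for $R$ that also remembers the last letter of the second track.

(a) Some sharp box $B$ has more non-singleton cells than this DFA has states. For $v\in\mathrm{core}(B)$, the run on $(B,v)$ is in the same state just before two of these cells. Write $(B,v)=(P,x)(Q,y)(W,w)$, where the middle factor is this loop. Since $Q$ has a non-singleton cell, it contains a word $z\ne y$.

(b) Erase the second track. The resulting NFA has exactly $\#\mathrm{core}(B)$ accepting paths on a box $B$. By Weber and Seidl (1991), a trim NFA has unbounded ambiguity if and only if there are distinct states $p,q$ and a word $Q$ that labels paths $p\to p$, $p\to q$ and $q\to q$.

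Let $y,z,\bar y$ be the erased tracks of these three paths. Let $(P,x)$ lead from the initial state to $p$, and let $(W,w)$ lead from $q$ to a final state. This gives the required members of $R$, and determinism gives $y\ne z$. Replacing $Q,y,z,\bar y$ by $Q^3,\ y^3,\ yz\bar y,\ \bar y^3$ ensures $z\notin\{y,\bar y\}$. □

A word in the core of $B_n$ may also lie in many other boxes, and these could reveal it. We mask them by adding a fixed language to every target. Let $Z$ be the set of words that have length $|B_n|$ for some $n\geq 0$ and have exactly one letter outside the corresponding cell of $B_n$. This language is regular.

**Lemma 11** *Let $k=|P|+|Q|+|W|$.*

*(a) If $(B_n,v)\in R$, then $O(\{v\})\setminus O(Z)=\{B_n\}$.*

*(b) $Z$ is $k$-reversible.*

*(c) If $K\subseteq(\Sigma^d)^*$ is zero-reversible over the block alphabet $\Sigma^d$, and $x\in P$ and $w\in W$, then $xKw$ is $k$-reversible over $\Sigma$.*

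**Proof.** (a) By definition, $Z$ misses $B_n$. Let $B\neq B_n$ be a box containing $v$. Since $v\in\mathrm{core}(B_n)$, we have $B\not\subseteq B_n$. So some cell of $B$ has a letter outside the corresponding cell of $B_n$. Substituting this letter into $v$ gives a word of $B\cap Z$.

(b) and (c). Suppose that $f_k(s)=f_k(s')$ and that $st$, $s't$ and $st'$ belong to the language in question. We may assume $s\ne s'$, so $s$ and $s'$ have length at least $k$ and share their last $k$ letters. All words of the language have length congruent to $|P|+|W|$ modulo $d$.

Choose $e$ with $|W|\le e<|W|+d$ and $|s|-e\equiv|P| \pmod d$. Move the common last $e$ letters of $s$ and $s'$ to the front of $t$ and $t'$. The four concatenations are unchanged, and now
$$|s|,|s'|\in|P|+d\,\mathbb N,\qquad |t|,|t'|\in|W|+d\,\mathbb N .$$

For (b), count the letters outside their cells, comparing left parts with $PQ^*$ and right parts with $Q^*W$. The count for a concatenation is the sum of the counts for its parts. So the count for $s't'$ is $1+1-1=1$.

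For (c), both left parts begin with $x$ and both right parts end with $w$. Deleting these leaves words over $\Sigma^d$, and zero-reversibility of $K$ gives $s't'\in xKw$. □

We also need Gold's (1967) chain argument. Suppose that $O(L_0)\subseteq O(L_1)\subseteq\cdots$ are nonempty proper subsets of their union $O(L_\infty)$. Then no learner, computable or not, weakly identifies all these languages. Indeed, suppose that a learner succeeds on every $L_N$, and build a presentation in stages. At each stage, append the next datum of $L_\infty$, choose $N$ such that $L_N$ accounts for all data so far, and continue with a presentation for $L_N$ until the conjecture is data-equivalent to $L_N$. The result is a presentation for $L_\infty$ on which the learner errs infinitely often.

**Lemma 12** *If $c=\infty$, then for some $k$ no learner weakly sensor-identifies $\mathcal D(f_k,2)$. If the sensor is also resolving, the same holds for $\mathcal D(f_k,1)$.*

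**Proof.** Take the words of Lemma 10(b), and put
$$K_N=\{y^iz\bar y^i\mid 0\le i\le N\},\qquad K_\infty=(yy)^*z .$$
Over $\Sigma^d$, the language $K_N$ is accepted by the automaton with states $p_0,\dots,p_N,q_0,\dots,q_N$, initial state $p_0$, final state $q_0$, and transitions
$$p_i\xrightarrow{y}p_{i+1},\qquad p_i\xrightarrow{z}q_i,\qquad q_{i+1}\xrightarrow{\bar y}q_i .$$
Since $z\notin\{y,\bar y\}$, this language is zero-reversible. So is $K_\infty$.

For $N\le\infty$, let $L_N=Z\cup xK_Nw$. By Lemma 11, $L_N\in\mathcal D(f_k,2)$, and $O(L_N)$ is the disjoint union of $O(Z)$ and $\{B_{2i+1}\mid i\in\mathbb N,\ i\le N\}$. The chain argument applies.

For a resolving sensor, every box that meets $\mathrm{core}(B_n)$ contains $B_n$. Hence $O(xK_Nw)={\uparrow}\{B_{2i+1}\mid i\in\mathbb N,\ i\le N\}$, and the chain argument applies without $Z$. □

**Lemma 13** *If $b=\infty$, then for some $k$ no weak learner for $\mathcal D(f_k,3)$ has characteristic samples of total length $2^{o(n^{1/5})}$ for all targets with at most $n$ states.*

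**Proof.** Take the words of Lemma 10(a) and an integer $s\ge2$. Let $\Lambda=\mathrm{lcm}(1,\dots,s)$. List the pairs $(p,a)$ with $2\le p\le s$ and $0\le a\le p-2$ as $(p_j,a_j)$ for $j=1,\dots,J$, so that $J\le s^2$. Choose $0\le r_j<p_j$ with $2j+2+r_j\equiv a_j\pmod{p_j}$. With $e=2J+3$, put
$$K=\bigcup_{j=1}^{J}y^jz\,y^{r_j}(y^{p_j})^*\,zy^j,\qquad K'=y^{e-1}(y^e)^* .$$

An automaton for $K$ over $\Sigma^d$ has a $y$-path leaving the initial state, a separate $y$-path entering the final state, and a $y$-cycle of length $p_j$ for each $j$. One $z$-transition enters cycle $j$ from the state $j$ steps along the first path. Another leaves the cycle $r_j$ steps further on, and goes to the state $j$ steps before the end of the second path. This automaton is deterministic in both directions and has $O(s^3)$ states. The language $K'$ is accepted by a single cycle with $O(s^2)$ states.

By Lemma 11, the languages
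$$L=Z\cup xKw,\qquad L'=L\cup xK'w$$
belong to $\mathcal D(f_k,3)$. They have DFAs with $O(s^5)$ states.

For $t\ge2J+2$, the language $K$ has a word of $t$ blocks exactly when $t\equiv a_j\pmod{p_j}$ for some $j$. This happens exactly when $\Lambda\nmid t+1$. Since $y,z\in Q$, it is also the condition for $xKw$ to meet $B_t$. Every word of $K'$ has at least $2J+2$ blocks, so Lemma 11(a) gives
$$O(L')\setminus O(L)=\{B_t\mid e\text{ and }\Lambda\text{ both divide }t+1\}.$$
This set is nonempty, and all its boxes have length at least $\Lambda-1$.

Let $S$ and $S'$ be characteristic samples for $L$ and $L'$. If $S'\subseteq L_{\mathsf{sensor}}$, the output on $S\cup S'$ would be data-equivalent to both languages, which is impossible. So $S'$ contains a datum of length at least $\Lambda-1$. By the prime number theorem $\ln\Lambda\sim s$, and the claim follows. □

**Lemma 14** *Given a sensor model, each of the following properties is PSPACE-complete to decide: $b<\infty$; $c<\infty$; the sensor is resolving and $c<\infty$.*

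**Proof.** Use the automaton in the proof of Lemma 10. By Lemma 4, its states have descriptions of polynomial size. We have $b=\infty$ exactly when it has a cycle that reads a non-singleton cell. We have $c=\infty$ exactly when the Weber–Seidl pattern occurs. The sensor fails to be resolving exactly when two pairs $(B,v)$ and $(B',v)$ with $B\ne B'$ are accepted. Each condition, including the requirement that the states involved lie on accepting paths, can be checked by guessing a bounded number of paths one step at a time. Savitch's theorem gives membership in PSPACE.

For hardness we reduce from universality of an NFA $A$ over $\{0,1\}$, which is PSPACE-complete (Meyer and Stockmeyer, 1972). We may assume that $A$ accepts the empty word. Build an NFA $A'$ for $L(A)(2L(A))^*$ with one initial state and no empty transitions.

Let $\Theta$ be the set of transitions of $A'$, let $L_\Theta$ be its set of accepting paths, and let $\Sigma=\{0,1,2\}\times\{0,1\}$. A transition labelled $\gamma$ always reveals the first component of a letter. It reveals the second component exactly when the first equals $\gamma$. Since $2^*\subseteq L(A')$, there are permitted schedules of every length.

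If $A$ is universal, so is $A'$, and every singleton is a box. The sensor is then resolving, with $b=c=1$.

If $A$ rejects a word $x$, then no word of $L(A')$ has the factor $2x2$. Take $v$ with first track $(2x2)^n$, and a box $B$ whose core contains $v$. Every permitted schedule hides at least $n$ second components of $v$, so $\#B\ge2^n$. The inclusions among the sets $[v]_u$ depend only on the first track of $v$. Hence every word of $B$ lies in its core, and $b=c=\infty$. □

**Theorem 15 (Main result)** *Every sensor model falls into exactly one of the following cases.*

1. *$b<\infty$. Every class $\mathcal D(f,m)$ is weakly sensor-identifiable in polynomial time and data.*
2. *$c<\infty$ and $b=\infty$. Every class $\mathcal D(f,m)$ is weakly sensor-identifiable. For some $k$, however, unions of three $k$-reversible languages require superpolynomial data, whatever the running time.*
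3. *$c=\infty$. For some $k$, unions of two $k$-reversible languages are not weakly sensor-identifiable, even by a noncomputable learner.*

*For identification up to observation-equivalence, the following are equivalent.*

- *(i) For every $k$, the $k$-reversible languages are sensor-identifiable.*
- *(ii) The sensor is resolving and $c<\infty$.*
- *(iii) Every class $\mathcal D(f,m)$ is sensor-identifiable in polynomial time and data, with DFAs as grammars.*

*Deciding which case holds is PSPACE-complete, and so is deciding (ii).*

**Proof.** The cases are exhaustive and disjoint because $c\le b$. Case 1 follows from Lemmas 8 and 9, case 2 from Lemmas 8 and 13, and case 3 from Lemma 12.

Assume (i). Every subset of $\Sigma^n$ is $n$-reversible, since $f_n$ is injective on words of length at most $n$. So the sensor is resolving by Lemma 5(b). The second part of Lemma 12 then gives $c<\infty$, and (ii) holds.

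Assume (ii). Lemma 5(a) gives $b=c<\infty$. By Lemmas 8 and 9, $\mathfrak B$ converges in polynomial time and data to a DFA whose language is data-equivalent to the target. By Lemma 5(a), that language is observation-equivalent to the target. So (iii) holds, and (iii) includes (i).

The complexity statements are Lemma 14. □

The term "state-merging algorithm" in Fu et al.'s theorem also has two extreme readings. If the merging relation is fixed in advance and has finite index, the class is finite. Conversely, every finite class of regular languages is learned by merging along the intersection of its Myhill–Nerode relations. At the other extreme, the relation may depend on the sample in any computable way. The next statement settles both readings.

**Proposition 16**

*(a) Every finite class of regular languages is weakly sensor-identifiable through every sensor. All such classes are sensor-identifiable if and only if the sensor is resolving.*

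*(b) All classes identified by sample-dependent state merging are sensor-identifiable if and only if either every singleton is a box, or the sensor is resolving and $L_\Theta$ is finite.*

**Proof.** (a) Among the members $L'$ for which $O(L')$ contains the boxes seen, output the first one with $O(L')$ minimal. For a target $L$, this output is stable and data-equivalent to $L$ once the sample meets every nonempty set $O(L)\setminus O(L')$. The second sentence follows from Lemma 5.

(b) If every singleton is a box, run the given algorithm on the singletons observed. If $L_\Theta$ is finite, each target is data-equivalent to its restriction to the permitted lengths. These restrictions form a finite class, so (a) and Lemma 5(a) apply when the sensor is resolving.

Conversely, the sensor must be resolving by (a). Suppose that $L_\Theta$ is infinite and that $\{v\}$ is not a box. Consider the class consisting of $\Sigma^*\setminus\{v\}$ and all $\Sigma^{\le N}$ with $N\ge|v|$. It is identified by merging along the Myhill–Nerode relation of $\Sigma^*\setminus\{v\}$ until $v$ appears, and afterwards along that of $\Sigma^{\le N}$, where $N$ is the greatest length seen. But $O(\Sigma^*\setminus\{v\})$ is the infinite set of all boxes, which is the union of the finite sets $O(\Sigma^{\le N})$. The chain argument applies. □

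All three cases of Theorem 15 occur for simple devices. A sensor that obscures at most $t$ letters in each run has $b\le(\#\Sigma)^t$ and falls into case 1. If it is blind for the first $t$ steps and exact afterwards, it also satisfies (ii). When $L_\Theta=\Theta^*$, the core of a box is the product of the cores of its cells, so the case can be read off the partitions of $\Sigma$. For example, consider a comparator that reports only whether a letter of $\{1,\dots,q\}$, with $q\ge3$, exceeds a freely adjustable threshold. Each cell has a one-letter core and some cells have several letters, so this sensor falls into case 2. A fixed sensor that confuses two letters falls into case 3.

Two questions remain. The degree of our polynomial bounds is exponential in $mc$ and $b$, and we do not know how far it can be lowered. Also, for sensors that are not resolving, the lower bound in case 3 uses unions of two languages. We have not determined which of those sensors allow weak identification of the $k$-reversible languages alone.
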